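# Correlated Equilibrium of Repeated Constrained Markov Game: A Sharp Horizon Threshold for Deterministic Modifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlated equilibrium (CE) of a constrained Markov game can be required to resist either stochastic or deterministic modifications. Chen, Ma and Zhou showed that the two notions differ, and adopted the stochastic one because it satisfies strong duality. We ask which notion is computationally tractable when a game is played for $K$ consecutive episodes. With stochastic modifications, we prove that finding an $\epsilon$-CE is PPAD-hard for every $K$, at a constant $\epsilon$ that does not depend on $K$. With deterministic modifications there is a threshold. For games with deterministic dynamics, a constant Slater margin and $N$ agents and constraints in total, the problem is PPAD-hard for $400\le K\le c\,\epsilon^{-2}\log N$ and solvable in randomized polynomial time for $K\ge C\epsilon^{-2}\log N$. The algorithm is a primal-dual method that spreads unused slack over the remaining episodes. It handles any number of coupled constraints and returns an exactly feasible policy. Under random dynamics, it finds an approximate equilibrium for constraints imposed on the sample path.

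## 1 Introduction

In a constrained Markov game [2], each agent maximizes its expected reward while keeping other expected rewards above given thresholds. The model describes transmitters with power or latency requirements, among other applications. The constraints are usually coupled, so whether an agent meets them depends on what the others do.

Chen, Ma and Zhou [8] defined correlated equilibrium (CE) for these games. A feasible joint policy is a CE if no agent gains from a feasible *modification* of its recommended actions. Their Theorem 1 shows that stochastic modifications give a strictly stronger notion than deterministic ones, a distinction that does not arise without constraints. They set the deterministic notion aside, because the stochastic one has the strong duality on which their algorithm is based. The stochastic notion was later shown to be PPAD-complete, even in one-shot games [5].

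That hardness result does not address a second feature of the definition in [8]. Policies may depend on the history, so a long game lets the agents punish a deviator. Without constraints, repetition makes even two-agent Nash equilibrium tractable [15]. **This work asks whether repetition makes constrained CE tractable, whether the answer depends on the type of modification, and how many repetitions are needed.**

The usual folk theorem construction does not answer these questions. The harshest punishment of a constrained agent is NP-hard to compute. Moreover, constraints link the episodes together: an agent can obey until it has accumulated some slack, and then spend that slack on a deviation.

### 1.1 Our Contributions

The following table summarizes the answer for games with deterministic dynamics, a constant Slater margin and sufficiently small $\epsilon$. Values are averages per step.

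| Modifications | $400\le K\le c\,\epsilon^{-2}\log N$ | $K\ge C\epsilon^{-2}\log N$ |
|---|---|---|
| Stochastic | PPAD-hard (Theorem 1) | PPAD-hard (Theorem 1) |
| Deterministic | PPAD-hard (Theorem 2) | randomized polynomial time (Corollary 5.1) |

In long games, the distinction found in [8] is therefore a separation in complexity, and the notion set aside there is the tractable one. The deviator in Theorem 1 only needs to toss one biased coin.

Our algorithm denies it that coin by using deterministic recommendations until someone deviates. It needs $\widetilde{\mathcal O}(dH^3SA\xi^{-6}\epsilon^{-4})$ sample episodes, where $d$ bounds the number of constraints per agent and $\xi$ is the Slater margin. To our knowledge, it is the first equilibrium algorithm for general coupled constraints whose running time is polynomial in both the number of agents and the number of constraints.

Theorem 2 shows that the number of repetitions required is optimal in $\epsilon$ and $N$, up to a constant factor. Below the threshold, a game can force every equilibrium to randomize in public, and a deterministic modification can use this randomness as its coin.

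### 1.2 Other Related Work

**Constrained equilibrium:** The hardness result of [5] concerns stochastic modifications, $K=1$ and inverse-polynomial tolerance in the constraints. Polynomial-time algorithms are known in special cases, such as a fixed number of constraints [6]. Classes of modifications and the existence of CE are studied in [19]. The algorithm of [17] for anytime constraints records all accumulated costs in the state, so its state space grows exponentially with the number of constraints.

Theorem 3 of [8] claims an efficient algorithm for the stochastic notion. Its bound on constraint violation does not hold: after their eq. (41), the comparator is chosen to depend on the iteration, although the preceding telescoping sum requires a fixed one. For a counterexample, take one agent with action $a\in\{0,1\}$, reward $1-a$ and constraint $\mathbb E[a]\ge 1/2$. If the primal step returns pure best responses, then at least half of the iterates play $0$, and each of them violates the constraint by $1/2$.

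**Repeated game:** Trigger strategies give efficient algorithms for two agents [15] and, with correlated threats, for more agents [14]. With independent threats, three agents are already hard [7]. The randomness needed to play an equilibrium is studied in [10]. These works have no constraints. The quantity $\epsilon^{-2}\log N$ is familiar as the support size of approximately optimal strategies in zero-sum games [1, 13].

**Constrained online learning:** A learner with sample-path constraints cannot in general match the best feasible response in hindsight, but it can match a convexified benchmark [16]. Our use of primal iterates as threats is related to that benchmark. We bound the dual variables by a standard drift argument [20]. Spreading unused resources over the remaining time is an idea from re-solving methods in revenue management [11].

## 2 Preliminaries of Constrained Markov Game

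A game $G$ has $M$ agents, $S$ states, horizon $H$ and at most $A$ actions per agent. Agent $m$ receives rewards $r^{(m)}_{j,h}(s_h,a_h)\in[0,1]$ for $j=0,\dots,d_m$. A joint policy $\pi$ draws the joint action $a_h$ from $\pi_h(\cdot\mid s_{1:h},a_{1:h-1})$.

Let $R_j^{(m)}$ be the average of reward $j$ over the steps of a trajectory, and let $V_j^{(m)}(\pi):=\mathbb E_\pi[R_j^{(m)}]$. We write $R^{(m)}$ and $V^{(m)}$ for the vectors with entries $j=1,\dots,d_m$. Agent $m$ maximizes $V_0^{(m)}$ subject to $V^{(m)}\ge c^{(m)}$, where $c^{(m)}\in[0,1]^{d_m}$. Put
$$N:=\sum_m(d_m+1),\qquad d:=\max\{1,d_1,\dots,d_M\}.$$
Games are given by polynomial-time procedures that evaluate rewards and sample transitions.

A *modification* $\phi$ of agent $m$ replaces its recommended action $a_h^{(m)}$ by a draw from $\phi_h(\cdot\mid s_{1:h},a_{1:h-1},a^{(m)}_h)$. The history records the actions actually played, and $\phi\circ\pi$ denotes the resulting policy. The modification is *deterministic* if all these distributions are point masses. As in eqs. (4)–(5) of [8], it is *feasible* if $V^{(m)}(\phi\circ\pi)\ge c^{(m)}$.

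**Definition 2.1** (Approximate CE). *A joint policy $\pi$ is an $\epsilon$-SCE if, for every agent $m$, it holds that $V^{(m)}(\pi)\ge c^{(m)}-\epsilon\mathbf 1$ and*
$$V_0^{(m)}(\phi\circ\pi)\le V_0^{(m)}(\pi)+\epsilon$$
*for every feasible stochastic modification $\phi$. It is an $\epsilon$-DCE if the same conditions hold with $\phi$ restricted to feasible deterministic modifications.*

We use the Slater condition of [8].

**Assumption 1** (Slater's condition). *There is $\xi\in(0,1]$ such that, for every joint policy $\pi$ of $G$, each agent $m$ has a stochastic modification $\phi$ with $V^{(m)}(\phi\circ\pi)\ge c^{(m)}+\xi\mathbf 1$.*

**Definition 2.2** (Repeated game). *The game $G^K$ consists of $K$ consecutive episodes of $G$, each started independently from the initial distribution. Policies and modifications see the whole history. Rewards are averaged over all $KH$ steps, and the thresholds are unchanged.*

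Thus $G^K$ is itself a constrained Markov game. When $S=H=1$, it is a single-state game with horizon $K$. We say that $G$ has *deterministic dynamics* if its initial distribution and all its transitions are point masses.

## 3 Hardness of Correlated Equilibrium of Repeated Game

We reduce from PURE-CIRCUIT, a PPAD-complete problem [9] recalled in Appendix A. A policy *solves* an instance if a solution can be computed in polynomial time from the agents' expected action frequencies, given to within $10^{-4}$. This yields PPAD-hardness for any representation of policies that permits computing these frequencies. If policies can only be simulated, the reduction is randomized.

### 3.1 Stochastic Modifications

Fix $\epsilon_0:=10^{-7}$. We do not optimize constants.

**Theorem 1** (Hardness at every horizon). *From a PURE-CIRCUIT instance one can construct, in polynomial time, a game $G$ with $S=H=1$, two actions and one constraint per agent, and $\xi=1/12$, such that the following hold for every $K\ge1$.*

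1. *Every $\epsilon_0$-SCE of $G^K$ solves the instance.*
2. *If the single state is replaced by $600$ equally likely initial states that do not affect the rewards, then every $\epsilon_0$-DCE of $G^K$ solves the instance.*

In this game each agent prefers to rest, but must work at a rate determined by the rates of at most two other agents. An agent with slack can toss a coin at the start and, with small probability, rest forever. No punishment makes this infeasible, because the punishment occurs with small probability. Hence every agent works almost exactly as much as it must, and the rates form an approximate fixed point. Item 2 shows that nature can supply the coin, which is why our positive result for DCE assumes deterministic dynamics.

### 3.2 Deterministic Modifications

**Theorem 2** (Hardness below the threshold). *There is an absolute constant $c_0>0$ with the following property. From a PURE-CIRCUIT instance and $\epsilon\in(0,\epsilon_0]$ one can construct, in time polynomial in the instance size and $1/\epsilon$, a game $G$ with $S=H=1$, at most one constraint per agent, and $\xi=1/12$, such that every $\epsilon$-DCE of $G^K$ solves the instance whenever*
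$$400\le K\le c_0\,\epsilon^{-2}\log N .$$

Here the coin must come from the equilibrium itself. We add unconstrained agents who run a jointly controlled lottery [3], each paid according to one statistical test of its outcome. In equilibrium the average outcome distribution passes all the tests, and this prevents it from placing substantial mass on any $K$ points. Every possible opening segment of play therefore has small probability. A deterministic modification can then imitate the coin by resting after a suitable set of opening segments.

## 4 A Primal-Dual Algorithm for Repeated Constrained Markov Game

### 4.1 Lagrangian Threats

A *mixed policy* $\mu$ of $G$ is a distribution over deterministic joint policies, sampled at the start of an episode. Write $\mu^{(\setminus m)}$ for its marginal on the agents other than $m$. By Kuhn's theorem, applied to these agents as one player, $\mu^{(\setminus m)}$ is equivalent to a history-dependent policy as in Section 2, against every policy of agent $m$.

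For $\lambda\in\mathbb R_+^{d_m}$, define
$$U^{(m)}(\mu,\lambda):=\max_{\widetilde\pi}\Big\{V_0^{(m)}(\widetilde\pi\times\mu^{(\setminus m)})+\lambda^\top\big(V^{(m)}(\widetilde\pi\times\mu^{(\setminus m)})-c^{(m)}\big)\Big\},$$
where $\widetilde\pi$ ranges over the policies of agent $m$ in $G$. Apply Assumption 1 to the policy in which the others follow $\mu^{(\setminus m)}$ and agent $m$ is recommended a fixed action. This gives
$$U^{(m)}(\mu,\lambda)\ge\xi\|\lambda\|_1. \tag{1}$$

A pair $(\mu,\lambda)$ is a threat together with a certificate of its strength. We cannot expect to compute the strongest threat. To see this, let an opponent choose a vertex of a graph with distribution $p$. The agent chooses either a vertex, which pays $1$ if it equals or is adjacent to the opponent's vertex and $0$ otherwise, or an extra action that always pays $1$. It must choose each vertex $j$ with probability at least $p_j/2$. Its best feasible value is $\frac12+\frac12p^\top(I+\mathrm{Adj})p$. By [18], the minimum of $p^\top(I+\mathrm{Adj})p$ is the reciprocal of the independence number.

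### 4.2 A Primal-Dual Algorithm with Slack Allowance

Algorithm 1 uses its iterates twice: in sequence as the recommended play, and individually as threats. In addition to the dual variable $\lambda$, each agent has an *allowance* $\sigma$. Slack that the dual projection would discard is divided among the remaining iterations and added to the allowance.

---

**Algorithm 1** Primal-Dual Algorithm with Slack Allowance

**Input:** $\epsilon$ and $K$. Set $\gamma=\xi\epsilon/100$, $\eta=\gamma/(8d)$, $T=\lceil 40d/(\xi\gamma)^2\rceil$ and $q_k=\lfloor kT/K\rfloor$.

**Initialize:** $\lambda_1^{(m)}=\sigma_1^{(m)}=0$. The formulas below apply to every agent $m$, whose superscript is omitted.

**for** $t=1,\dots,T$ **do**

- Find a mixed policy $\mu_t$ of $G$ such that every agent has
$$U(\mu_t,\lambda_t)\le V_0(\mu_t)+\lambda_t^\top(V(\mu_t)-c)+\gamma(1+\|\lambda_t\|_1). \tag{2}$$
- Obtain estimates $\widehat V_{j,t}\in[0,1]$ within $\gamma$ of $V_j(\mu_t)$, for $j=0,\dots,d_m$. With $\widehat V_t=(\widehat V_{j,t})_{j\ge1}$, set
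$$g_t=\widehat V_t-c-3\gamma\mathbf 1,\qquad b_t=\widehat V_{0,t}+\lambda_t^\top(g_t+\sigma_t).$$
- Set $z_t=(g_t+\sigma_t-\lambda_t/\eta)_+$ and update
$$\lambda_{t+1}=\big(\lambda_t-\eta(g_t+\sigma_t)\big)_+,\qquad \sigma_{t+1}=\sigma_t+\frac{z_t}{T-t}. \tag{3}$$
Skip the update of $\sigma$ when $t=T$.

**end**

**Rounding:** Independently for $k=1,\dots,K$, draw $u_k$ uniformly from $(\frac{k-1}K,\frac kK]$ and then a deterministic joint policy $\psi_k\sim\mu_{\lceil u_kT\rceil}$. These draws are fixed before play begins.

**Output:** The following policy $\Pi$ of $G^K$. Use $\psi_k$ in episode $k$ as long as all earlier episodes were played as recommended. Suppose that agent $m$ is the first to disobey, in episode $k<K$, with ties broken by index. Choose
$$t_k\in\arg\min\{b_t^{(m)}:q_k<t\le T\}.$$
In each later episode, the others play an independent copy of $\mu_{t_k}^{(\setminus m)}$ and agent $m$ is recommended a fixed action.

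---

Condition (2) asks for a $\gamma$-approximate coarse correlated equilibrium of the unconstrained game with rewards $(r_0+\lambda_t^\top r)/(1+\|\lambda_t\|_1)\in[0,1]$.

**Comparison to earlier methods.** Alternating an unconstrained equilibrium solver with dual descent follows [8]. The new ingredients are the allowance and the selection of threats. The allowance never decreases, and its remaining total bounds the slack accumulated so far. Every *future* iterate has therefore already accounted for any slack that a deviator could bring into its punishment. An averaging argument shows that one of these iterates is a sufficient threat.

## 5 Equilibrium Analysis and Sample Complexity

For a modification $\phi$ of $\Pi$, let $\tau$ be the first episode in which the agent disobeys, with $\tau=K$ if it never does. The next theorem allows arbitrary dynamics.

**Theorem 3** (Gain from a modification). *Let Assumption 1 hold, let $\epsilon,\delta\in(0,1)$, and let $K\ge2\gamma^{-2}\log(4N/\delta)$. With probability at least $1-\delta/2$ over the rounding, the output of Algorithm 1 satisfies $V^{(m)}(\Pi)\ge c^{(m)}$ and*
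$$V_0^{(m)}(\phi\circ\Pi)-V_0^{(m)}(\Pi)\le\epsilon+\frac7\xi\,\mathbb E\Big\|\big(c^{(m)}-\mathbb E[R^{(m)}\mid\tau]\big)_+\Big\|_\infty \tag{4}$$
*for every agent $m$ and every stochastic modification $\phi$. The expectations are taken under $\phi\circ\Pi$.*

Thus a feasible modification can gain more than $\epsilon$ only by making $\tau$ random, violating its constraints for some values of $\tau$ and compensating at others.

**Corollary 5.1** (Tractability above the threshold). *Under the conditions of Theorem 3, implement (2) by V-learning [12]. Then Algorithm 1 uses $\widetilde{\mathcal O}(dH^3SA\xi^{-6}\epsilon^{-4})$ sample episodes of $G$. Its running time is polynomial in the input size and $N,S,A,H,K,1/\xi,1/\epsilon,\log(1/\delta)$. With probability at least $1-\delta$, the output $\Pi$ is exactly feasible and has the following properties.*

1. *If $G$ has deterministic dynamics, then $\Pi$ is an $\epsilon$-DCE of $G^K$.*
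2. *For arbitrary dynamics, let $W^{(m)}(\pi):=\mathbb E_\pi\|(c^{(m)}-R^{(m)})_+\|_\infty$ be the expected violation on the sample path. Then $W^{(m)}(\Pi)\le\gamma$, and no stochastic modification with $W^{(m)}(\phi\circ\Pi)\le\xi\epsilon/7$ gains more than $2\epsilon$.*
3. *If $M=2$, then $\Pi$ is a product policy, so these are Nash equilibrium guarantees.*

For constant $\xi$ and $\delta$, item 1 applies once $K\ge C\epsilon^{-2}\log N$. This matches Theorem 2.

## 6 Conclusion

Repetition separates the two notions of constrained CE. The stochastic notion remains PPAD-hard at every horizon. Under deterministic dynamics, the deterministic notion becomes tractable after $\Theta(\epsilon^{-2}\log N)$ episodes.

**Limitations:** We do not determine the optimal dependence on $\xi$, and Theorem 2 does not cover $K<400$. The lower bounds use many agents and require a deviator to respect only its own constraints. The upper bounds also hold if it must respect everyone's constraints. As in [8], equilibria need not be subgame perfect.

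# Appendix

## A Encoding of a Circuit

A PURE-CIRCUIT instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to label the nodes with $0$, $1$ or $\bot$ subject to two rules.

- A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, then $w$ is $1$. If either input is $1$, then $w$ is $0$.
- A PURIFY gate has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If $u$ is in $\{0,1\}$, then both outputs have the label of $u$.

Create one *circuit agent* for each node, and two further circuit agents $v',w'$ for each PURIFY gate. Give each circuit agent $m$ an affine function $f_m$ of the other agents' coordinates:
$$\text{NOR:}\quad f_w(x)=\tfrac12-2x_u-2x_v;$$
$$\text{PURIFY:}\quad f_{v'}(x)=\tfrac18-x_u,\quad f_{w'}(x)=\tfrac14-x_u,\quad f_v(x)=\tfrac12-5x_{v'},\quad f_w(x)=\tfrac12-5x_{w'}.$$

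**Lemma A.1.** *Suppose that $x$ has entries in $[0,1]$ and $|x_m-f_m(x)_+|\le1/80$ for all $m$. Label node $m$ by $0$ if $x_m\le1/80$, by $1$ if $x_m\ge1/4$, and by $\bot$ otherwise. This labeling is a solution.*

*Proof.* At a NOR gate, two inputs labeled $0$ give $x_w\ge\frac12-\frac5{80}\ge\frac14$. An input labeled $1$ gives $f_w(x)\le0$, so $x_w\le\frac1{80}$.

At a PURIFY gate, consider the output whose auxiliary agent has constant term $\alpha\in\{\frac18,\frac14\}$. If $x_u\ge\alpha$, the auxiliary coordinate is at most $\frac1{80}$. The output is then at least $\frac12-\frac6{80}$ and is labeled $1$. If $x_u\le\alpha-\frac9{80}$, the auxiliary coordinate is at least $\frac1{10}$, and the output is labeled $0$. Hence an input labeled $0$ or $1$ is copied to both outputs. Moreover, $v$ is labeled $1$ if $x_u\ge\frac18$, and $w$ is labeled $0$ otherwise. ∎

Put $\kappa:=1/100$. Each $f_m$ is $5$-Lipschitz in $\|\cdot\|_\infty$. Therefore, if
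$$|x_m-f_m(x)_+|\le\kappa\quad\text{for all }m, \tag{5}$$
then Lemma A.1 applies to every $10^{-4}$-approximation of $x$ with entries in $[0,1]$.

Define a game with $S=H=1$ in which circuit agent $m$ chooses $a^{(m)}\in\{0,1\}$ and has
$$r_0^{(m)}=1-a^{(m)},\qquad r_1^{(m)}=\tfrac16\big(a^{(m)}-f_m(a)+\tfrac12\big),\qquad c^{(m)}=\tfrac1{12}.$$
Since $f_m(a)\in[-\frac92,\frac12]$, the rewards lie in $[0,1]$. Playing $1$ guarantees $r_1^{(m)}\ge\frac16$, so Assumption 1 holds with $\xi=\frac1{12}$.

For a policy $\pi$ of the repeated game, let $x_m$ be the expected fraction of episodes in which agent $m$ plays $1$.

**Lemma A.2.** *Suppose that $\pi$ violates no constraint by more than $\epsilon_0$ and that (5) fails. Then some circuit agent $m$ satisfies*
$$x_m>\kappa,\qquad V_1^{(m)}(\pi)>c^{(m)}+\kappa/6. \tag{6}$$

*Proof.* Since $f_m$ is affine, $V_1^{(m)}(\pi)-c^{(m)}=(x_m-f_m(x))/6$. Together with $x_m\ge0$, this gives $x_m\ge f_m(x)_+-6\epsilon_0$. An agent violating (5) must therefore have $x_m>f_m(x)_++\kappa$, which implies (6). ∎

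## B Proof of Theorem 1

Use the game of Appendix A. It suffices to show that an agent satisfying (6) has a feasible modification that gains more than $\epsilon_0$.

For item 1, let the agent play $0$ throughout with probability $\kappa/6=1/600$, and obey throughout otherwise. The resulting distribution of trajectories is induced by a stochastic modification: at each history, mix the two behaviors according to their posterior probabilities. This is the convexity statement in Lemma B.1 of [8]. Rewards lie in $[0,1]$, so $V_1^{(m)}$ falls by at most $\kappa/6$ and the modification is feasible. Its gain is $\kappa x_m/6>\kappa^2/6>\epsilon_0$.

For item 2, choose an initial state of the first episode conditional on which the agent's expected fraction of $1$'s is at least $x_m$. The agent plays $0$ throughout if this state occurs, and obeys otherwise. This modification is deterministic, and the same two estimates apply. ∎

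## C Proof of Theorem 2

### C.1 A lottery that forces randomization

Let $\nu$ be the number of circuit nodes. Set
$$L:=\lceil\log_2(\nu/\epsilon)\rceil,\qquad\beta:=\kappa^2/48,\qquad c_1:=\beta^3/56^2,$$
and let $n$ be the least power of two with $n\ge L/\epsilon^2$.

Let $\mathcal X$ be a family of $n^4$ maps $\chi:[n]\to\{\pm1\}$ such that the values of a uniformly chosen member are unbiased and four-wise independent. One such family is obtained by evaluating polynomials of degree at most three over $\mathbb F_n$ and reading one bit of the result.

For $\theta\in\{\pm1\}^L$ and $\chi\in\mathcal X$, define *tests* on $Z:=[L]\times[n]$ by
$$F_\theta(\ell,i)=\tfrac12(\theta_\ell-\bar\theta),\qquad F_{\theta,\chi}(\ell,i)=\tfrac12\theta_\ell(\chi(i)-\bar\chi),$$
where a bar denotes the average of the entries. Every test takes values in $[-1,1]$ and has mean zero on $Z$. The family of tests is closed under negation.

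**Lemma C.1.** *Let $p$ be a distribution on $Z$ with $\mathbb E_p[F]\ge-2\epsilon$ for every test $F$. If $K\le c_1L/\epsilon^2$, then $p(Q)<\beta$ for every $Q\subseteq Z$ with $|Q|\le K$.*

*Proof.* Let $P_\ell:=\sum_ip(\ell,i)$ and $e_\ell(i):=p(\ell,i)-P_\ell/n$. Optimizing over the signs $\theta$ gives
$$\sum_\ell|P_\ell-1/L|\le4\epsilon,\qquad\sum_\ell|\langle\chi,e_\ell\rangle|\le4\epsilon\quad\text{for all }\chi\in\mathcal X. \tag{7}$$

We apply the fourth moment method [4]. For uniform $\chi$, the variable $X=\langle\chi,e_\ell\rangle$ has $\mathbb EX^2=\|e_\ell\|_2^2$ and $\mathbb EX^4\le3\|e_\ell\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|e_\ell\|_2/\sqrt3$. Averaging (7) over $\chi$ yields $\sum_\ell\|e_\ell\|_2\le7\epsilon$.

Call the block $\{\ell\}\times[n]$ *heavy* if it contains more than $4K/(\beta L)$ points of $Q$. There are at most $\beta L/4$ heavy blocks. By (7), their total mass is at most $\beta/4+4\epsilon$. By Cauchy–Schwarz, the mass of $Q$ in the other blocks is at most
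$$\sum_\ell\Big(\frac{KP_\ell}n+\sqrt{\frac{4K}{\beta L}}\,\|e_\ell\|_2\Big)\le\frac Kn+14\epsilon\sqrt{\frac K{\beta L}}\le\frac\beta4+\frac\beta4 .$$
The lemma follows because $4\epsilon\le4\epsilon_0<\beta/4$. ∎

Identify $Z$ with the cyclic group of order $Ln$. To the game of Appendix A, add one unconstrained *test agent* for each test. Every test agent chooses an element of $Z$. If $\zeta$ is the sum of their choices, the agent for test $F$ receives $(1+F(\zeta))/2$.

There are $2^L(n^4+1)$ test agents. Hence the construction takes time polynomial in $\nu$ and $1/\epsilon$, and $\log N=\mathcal O(L)$. Choose the absolute constant $c_0$ so that $c_0\log N\le c_1L$.

### C.2 Using the lottery as a coin

Let $\pi$ be an $\epsilon$-DCE of $G^K$, where $400\le K\le c_0\epsilon^{-2}\log N$. Let $p$ be the distribution of $\zeta$ in a uniformly chosen episode.

At any history, a test agent would earn $1/2$ in expectation by choosing uniformly. Some fixed action therefore earns at least $1/2$ at that history. Choosing such an action at every history is a deterministic modification, and it is feasible because the agent has no constraints. Thus every test agent has value at least $1/2-\epsilon$ under $\pi$, and Lemma C.1 applies to $p$.

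Put $k_0:=\lceil\kappa K/4\rceil$. Since $K\ge400$, we have $k_0\le\kappa K/2$. Let $\omega$ be a history of the first $k_0$ episodes, and let $Q$ be the set of lottery outcomes appearing in it. Then $\beta>p(Q)\ge\mathbb P(\omega)k_0/K$, so
$$\mathbb P(\omega)<4\beta/\kappa=\kappa/12. \tag{8}$$

Suppose that (5) fails, and take a circuit agent $m$ satisfying (6). The variable $J:=\frac1K\sum_{k>k_0}a_k^{(m)}$ has $\mathbb E[J]>\kappa/2$. Order the histories $\omega$ of positive probability by decreasing $\mathbb E[J\mid\omega]$. Let $E$ be the shortest initial segment of this ordering with probability at least $\kappa/12$. By (8) and the choice of ordering,
$$\mathbb P(E)\le\kappa/6,\qquad\mathbb E[J\mathbf 1_E]\ge\mathbb P(E)\,\mathbb E[J]>\kappa^2/24>\epsilon .$$

Let agent $m$ obey for $k_0$ episodes, then play $0$ forever if $E$ has occurred, and continue to obey otherwise. This modification is deterministic. It lowers $V_1^{(m)}$ by at most $\mathbb P(E)$, so it is feasible by (6). It gains $\mathbb E[J\mathbf 1_E]>\epsilon$, a contradiction. Hence (5) holds and $\pi$ solves the instance. ∎

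## D Properties of the Dual Iterates

Fix an agent, omit its superscript, and write $U_t:=U(\mu_t,\lambda_t)$. The accuracy of the estimates gives $V(\mu_t)-c\le g_t+4\gamma\mathbf 1$. Hence (2) implies
$$U_t+\lambda_t^\top\sigma_t\le b_t+2\gamma+5\gamma\|\lambda_t\|_1. \tag{9}$$
By (1), $\sigma_t\ge0$ and $5\gamma\le\xi/2$, it follows that
$$b_t\ge\tfrac\xi2\|\lambda_t\|_1-2\gamma. \tag{10}$$

**Lemma D.1.** *For every integer $0\le q<T$,*
$$\sum_{t\le q}g_t\le(T-q)\sigma_{t'}\quad\text{for all }q<t'\le T, \tag{11}$$
$$(T-q)\min_{t>q}b_t\le\sum_{t>q}\widehat V_{0,t}+2\gamma T. \tag{12}$$
*Moreover, $\sum_{t\le T}g_t\ge-\gamma T\mathbf 1$.*

*Proof.* **Drift.** All entries of $g_t$ lie in $[-2,2]$. The allowance in coordinate $j$ increases only when the new dual variable in that coordinate is zero. Once $\sigma_{t,j}\ge2$, we have $g_{t,j}+\sigma_{t,j}\ge0$, so this dual variable stays at zero. Thus $\sigma_{t,j}\ge2$ implies $\lambda_{t,j}=\lambda_{t+1,j}=0$.

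In every other coordinate, $|g_{t,j}+\sigma_{t,j}|\le4$. Expanding the square in (3) and using $16\eta^2d=2\eta\gamma$, we obtain
$$\|\lambda_{t+1}\|_2^2-\|\lambda_t\|_2^2\le2\eta\big(\gamma-\lambda_t^\top(g_t+\sigma_t)\big)=2\eta(\gamma+\widehat V_{0,t}-b_t). \tag{13}$$

**Boundedness.** If $\|\lambda_t\|_2\ge3/\xi$, then (10) makes the right side of (13) nonpositive. In every case, that side is at most $2\eta(1+3\gamma)\le1$. Induction gives $\|\lambda_t\|_2^2\le10/\xi^2$ for all $t\le T+1$. Since $\eta T\ge5/(\xi^2\gamma)$,
$$\frac{\|\lambda_t\|_2^2}{2\eta}\le\gamma T,\qquad\frac{\|\lambda_t\|_\infty}\eta\le\gamma T. \tag{14}$$
Summing (13) over $t>q$ and applying (14) proves (12).

**Accumulated slack.** The updates give
$$g_t=z_t-\sigma_t-(\lambda_{t+1}-\lambda_t)/\eta$$
and, for $t<T$, $(T-t)\sigma_{t+1}=(T-t)\sigma_t+z_t$. By induction on $q<T$,
$$\sum_{t\le q}g_t=(T-q)\sigma_{q+1}-\lambda_{q+1}/\eta .$$
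This proves (11), because $\lambda_{q+1}\ge0$ and the allowance is nondecreasing. Taking $q=T-1$ and adding $g_T$ gives $\sum_{t\le T}g_t=z_T-\lambda_{T+1}/\eta$. The last claim now follows from (14). ∎

## E Proof of Theorem 3

We use the maximal form of Hoeffding's inequality. For independent $X_1,\dots,X_K\in[0,1]$,
$$\mathbb P\Big(\max_{k\le K}\Big|\sum_{i\le k}(X_i-\mathbb EX_i)\Big|>uK\Big)\le2e^{-2Ku^2}. \tag{15}$$

**Rounding and feasibility.** Conditional on the iterates, the mean of $\frac1K\sum_{i\le k}V_j(\psi_i)$ is $\int_0^{k/K}V_j(\mu_{\lceil uT\rceil})\,du$. This is within $1/T\le\gamma/2$ of $\frac1T\sum_{t\le q_k}V_j(\mu_t)$. Apply (15) with $u=\gamma/2$ to all $N$ rewards. With probability at least $1-\delta/2$, for all agents and all $j,k$,
$$\Big|\frac1K\sum_{i\le k}V_j(\psi_i)-\frac1T\sum_{t\le q_k}\widehat V_{j,t}\Big|\le2\gamma. \tag{16}$$
Fix $\psi_1,\dots,\psi_K$ satisfying (16). Taking $k=K$ and using Lemma D.1 gives
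$$V(\Pi)-c\ge\frac1T\sum_{t\le T}g_t+\gamma\mathbf 1\ge0.$$

**A multiplier for each deviation time.** Fix an agent and a modification $\phi$. Call $k$ *early* if $q_k\le(1-\gamma)T$, and *late* otherwise. In particular, $K$ is late. Define
$$(y_k,D_k):=\begin{cases}\big(\lambda_{t_k},\ (1-q_k/T)U_{t_k}\big),&k\text{ early},\\ (0,\ \gamma),&k\text{ late}.\end{cases}$$
For early $k$, (12) gives $b_{t_k}\le3$. Hence (10) gives $\|y_k\|_1\le B:=7/\xi$ for every $k$.

Let $Y_{j,i}$ be the average of reward $j$ in episode $i$ under $\phi\circ\Pi$, and put $Y_i:=(Y_{j,i})_{j\ge1}$. Define
$$\Lambda_i:=Y_{0,i}+y_\tau^\top(Y_i-c),\qquad\text{so that}\qquad\frac1K\sum_{i\le K}\Lambda_i=R_0+y_\tau^\top(R-c).$$

**Episodes after the deviation.** The event $\{\tau=k\}$ is determined by the first $k$ episodes. On this event, condition on the history before an episode $i>k$. In episode $i$ the agent follows some policy of $G$ against an independent copy of $\mu_{t_k}^{(\setminus m)}$. The conditional mean of $\Lambda_i$ is therefore at most $U_{t_k}$ if $k$ is early, and at most $1$ if $k$ is late. Since $U_{t_k}\ge0$ and $1-k/K\le1-q_k/T$,
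$$\mathbb E\Big[\frac1K\sum_{i>\tau}\Lambda_i\Big]\le\mathbb E[D_\tau]. \tag{17}$$

**Episodes up to the deviation.** Couple the modified run with an obedient run by using the same randomness for nature. The runs agree before episode $\tau$. In the obedient run, the episode averages $Y^\circ_{j,i}$ are independent across $i$ and have means $V_j(\psi_i)$. Put
$$\Delta:=\frac1K\max_{j,k}\Big|\sum_{i\le k}\big(Y^\circ_{j,i}-V_j(\psi_i)\big)\Big|.$$
By (15), $\mathbb P(\Delta>u)\le2Ne^{-2Ku^2}$. Integration gives $\mathbb E\Delta^2\le(1+\log 2N)/(2K)\le\gamma^2$, so $\mathbb E\Delta\le\gamma$.

Work on the event $\{\tau=k\}$ and write $q=q_k$. Episode $k$ contributes at most $1/K\le\gamma$ to any average. Thus (16) gives
$$\frac1K\sum_{i\le k}Y_{j,i}\le\frac1T\sum_{t\le q}\widehat V_{j,t}+3\gamma+\Delta,\qquad j=0,\dots,d_m. \tag{18}$$
Suppose that $k$ is early. Using $c\ge0$, $k/K\ge q/T$, the definition of $g_t$ and (11), we obtain
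$$\frac1K\sum_{i\le k}(Y_i-c)\le\Big(1-\frac qT\Big)\sigma_{t_k}+(6\gamma+\Delta)\mathbf 1. \tag{19}$$
Consequently,
$$\begin{aligned}
\frac1K\sum_{i\le k}\Lambda_i+D_k
&\overset{(i)}{\le}\frac1T\sum_{t\le q}\widehat V_{0,t}+\Big(1-\frac qT\Big)\big(U_{t_k}+\lambda_{t_k}^\top\sigma_{t_k}\big)+3\gamma+\Delta+B(6\gamma+\Delta)\\
&\overset{(ii)}{\le}\frac1T\sum_{t\le q}\widehat V_{0,t}+\Big(1-\frac qT\Big)b_{t_k}+5\gamma+\Delta+B(11\gamma+\Delta)\\
&\overset{(iii)}{\le}V_0(\Pi)+9\gamma+\Delta+B(11\gamma+\Delta),
\end{aligned}$$
where (i) uses (18) and (19), (ii) uses (9), and (iii) uses (12) and then (16) with $k=K$. If $k$ is late, the same final bound follows directly from (18) and (16), since $y_k=0$ and $D_k=\gamma$.

**Combining the bounds.** Taking expectations and applying (17) gives
$$V_0(\phi\circ\Pi)+\mathbb E\big[y_\tau^\top(R-c)\big]\le V_0(\Pi)+10\gamma+12B\gamma\le V_0(\Pi)+\epsilon .$$
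Finally, $y_\tau$ is a nonnegative function of $\tau$ with $\|y_\tau\|_1\le B$. Hence
$$-\mathbb E\big[y_\tau^\top(R-c)\big]=\mathbb E\big[y_\tau^\top(c-\mathbb E[R\mid\tau])\big]\le B\,\mathbb E\big\|(c-\mathbb E[R\mid\tau])_+\big\|_\infty .$$
This proves (4). ∎

## F Proof of Corollary 5.1

We use the following guarantee from [12]. In an unconstrained Markov game with rewards in $[0,1]$, V-learning returns, with probability at least $1-\delta'$, a mixed policy from which no agent gains more than $\epsilon'$ in total reward by switching to an independent policy. It uses $\widetilde{\mathcal O}(H^5SA/\epsilon'^2)$ episodes, with logarithmic dependence on $M$ and $1/\delta'$. Both training and executing the policy take polynomial time.

Our values are averages over $H$ steps, so (2) corresponds to $\epsilon'=H\gamma$ and costs $\widetilde{\mathcal O}(H^3SA\gamma^{-2})$ episodes. By Hoeffding's inequality, the estimates in one iteration need $\mathcal O(\gamma^{-2}\log(NT/\delta))$ further episodes. Give each of these $2T$ calls failure probability $\delta/(4T)$. Then the conclusion of Theorem 3 holds with overall probability at least $1-\delta$. Multiplying by $T=\mathcal O(d\xi^{-2}\gamma^{-2})$ gives the sample bound. The dual updates and the rounding take polynomial time and use no samples.

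For item 1, the dynamics, the modification and the recommendations up to the first disobedience are all deterministic. Hence $\tau$ is constant and $\mathbb E[R^{(m)}\mid\tau]=V^{(m)}(\phi\circ\Pi)$. The last term of (4) vanishes for every feasible deterministic $\phi$.

For item 2, exact feasibility gives $W^{(m)}(\Pi)\le\mathbb E\Delta\le\gamma$. By Jensen's inequality, the last term of (4) is at most $7W^{(m)}(\phi\circ\Pi)/\xi\le\epsilon$.

For item 3, when $M=2$ at most one agent has a random recommendation at any history, so $\Pi$ is a product policy. ∎
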